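# Merged Rollouts and the Optimal Simulation Cost of Approximate Policy Improvement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rollout policy iteration improves a policy by simulating it from many states. Dimitrakakis and Lagoudakis bounded the number of rollouts needed when action values are Hölder continuous and small action gaps are rare, and left the cost of rollout depth open. We determine the total number of simulator calls needed, for discounted and undiscounted problems, with upper and lower bounds that match up to constants in the main parameter ranges. Our algorithm lets rollouts that enter the same grid cell share their continuation. When transition densities are bounded, the cost of depth then becomes an additive term whose exponent does not depend on the dimension. No algorithm that uses only the rewards of its rollouts can achieve this.

## 1 Introduction

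Policy iteration can be run without storing a value function. One simulates the current policy from a collection of states, records which action looks best at each, and extends these choices to the whole state space with a classifier [2, 3]. Nearly all the effort goes into simulation, so it matters how much simulation one improvement step requires.

Dimitrakakis and Lagoudakis [1] studied this question in $d$ dimensions. They assumed that action values are $\alpha$-Hölder and that the states with action gap below $\tau$ have measure $O(\tau^\beta)$. Their main result states that an adaptive scheme, COUNT, reaches regret $\epsilon$ with $\tilde O(\epsilon^{-d/\alpha})$ rollouts. For $\beta<2$ this figure must be corrected to $\tilde O(N\epsilon^{-2})$, where
$$N=\epsilon^{-(d/\alpha-\beta)}$$
(see Remark 5.2). Each rollout is run to a depth $T_\epsilon$ at which truncation is harmless, and this depth is not charged. The first open problem in [1] is to account for it, especially without discounting.

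We solve this problem, and show that multiplying the number of rollouts by their depth can overestimate the cost by a polynomial factor. Scale values to $[0,1]$, and suppose that truncation at depth $T$ loses at most $(H/T)^p$. With a discount factor $\gamma<1$ this is automatic for $H=1/(1-\gamma)$ and $p=2$. Put
$$D=\begin{cases}H,&p>1,\\ H\ln^2(1/\epsilon),&p=1,\\ H\epsilon^{1-1/p},&p<1.\end{cases}$$
For $\beta<2$, our algorithm reaches regret $\epsilon$ with probability $1-\delta$ using
$$O\!\left(\frac{N+\min\{N,\Gamma\}\,D}{\epsilon^2}\,\ln\frac1{\epsilon\delta}\right)\tag{1}$$
simulator calls in expectation. Here $\Gamma$, defined in (2) for every MDP, is small when the next-state distributions overlap. It is bounded whenever the transition densities are bounded, and the algorithm does not need to know it. The returned policy is also at least as good as the old one at every state.

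For $p\ne1$ and $\delta\le\epsilon$, we prove that (1) is minimax optimal up to a constant, for every bound $\bar\Gamma\ge2$ on $\Gamma$. If $\Gamma$ is unrestricted, as in [1], we obtain the optimal order for $\beta\ge2$ as well. The table compares the costs for $\beta<2$, omitting logarithms.

| Method | Discounted | Undiscounted, $p<1$ |
|---|---|---|
| Uniform allocation (FIXED) [1] | $H\epsilon^{-2-d/\alpha}$ | $H\epsilon^{-2-d/\alpha-1/p}$ |
| COUNT (corrected), or active learning [4, 5], at depth $T_\epsilon$ | $NH\epsilon^{-2}$ | $NH\epsilon^{-2-1/p}$ |
| This paper, arbitrary transitions | $NH\epsilon^{-2}$ | $NH\epsilon^{-1-1/p}$ |
| This paper, bounded densities | $N\epsilon^{-2}+H\epsilon^{-2}$ | $N\epsilon^{-2}+H\epsilon^{-1-1/p}$ |

Section 2 fixes notation and Section 3 reviews earlier work. Section 4 describes the sampling ideas. Section 5 proves the upper and lower bounds, and Section 6 lists the cases that remain open.

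## 2 Preliminaries

We consider a Markov decision process (MDP) with state space $\mathcal S=[0,1]^d$, a finite set $\mathcal A$ of at least two actions, and discount factor $\gamma\in(0,1]$. A *call* to the simulator at any pair $(s,a)$ returns a fresh sample $(r,s')$ of the reward and next state. The law of $s'$ is $P(\cdot\mid s,a)$.

A deterministic measurable policy $\pi$ is given. We write $Q=Q^\pi$ and $V=V^\pi$, so that
$$V(s)=Q(s,\pi(s)),\qquad Q(s,a)=\mathbf E[r+\gamma V(s')].$$
The gap $\Delta(s)$ is the difference between the two largest entries of $Q(s,\cdot)$, and is zero at a tie.

The grid $\mathcal G_j$ of level $j$ partitions $\mathcal S$ into dyadic cells of side $2^{-j}$. A *node* is a pair consisting of a cell centre and an action, so there are $n_j=|\mathcal A|2^{jd}$ nodes. At a given level, $[s]$ is the node formed by the centre of the cell containing $s$ and the action $\pi(s)$. Define
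$$\eta_j=2^{-\alpha j},\qquad \Gamma_j=\sum_{C\in\mathcal G_j}\ \sup_{s,a}P(C\mid s,a),\qquad \Gamma=\Gamma_{\lceil\alpha^{-1}\log_2(1/\epsilon)\rceil}.\tag{2}$$
We always have $1\le\Gamma_j\le\Gamma_{j+1}\le2^d\Gamma_j$. If all the laws $P(\cdot\mid s,a)$ have density at most $\bar\Gamma$ with respect to one probability measure, known or not, then $\Gamma_j\le\bar\Gamma$ for all $j$.

### 2.1 Rollout estimates

A rollout of depth $T$ from $(s,a)$ takes action $a$ and then follows $\pi$. It costs $T$ calls. The mean of its return $\sum_{t<T}\gamma^tr_t$ is denoted by $Q^T(s,a)$.

We call an algorithm *reward-only* if it starts, extends and abandons rollouts as it likes, but observes only their rewards and not the states they visit. FIXED and COUNT are of this kind. So is any active learner that treats returns as noisy labels.

## 3 Related work

Later analyses of classification-based policy iteration bound the error under a sampling distribution [6], or shorten rollouts by adding a critic [7]. For uniform accuracy, the closest results come from active learning. For two classes and $\alpha\le1$, the refinement method of Locatelli, Carpentier and Kpotufe [5], which builds on Minsker [4], classifies all points with margin above $\epsilon$ using $\tilde O(N\epsilon^{-2})$ labels. Our outer loop is this refinement, and the term $N\epsilon^{-2}$ is the analogue of the rate in those papers. In their setting a label has unit cost and reveals nothing about a trajectory.

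For finite MDPs, the worst-case cost of finding a near-optimal policy is the number of state-action pairs multiplied by a horizon factor [8, 9]. Our lower bound places slowly leaking self-loops, as in [8], inside a bump construction of the kind used in [4]. The cost of optimal planning at a single state, a different objective, is studied in [10].

Several ingredients of our algorithm have precedents.

- Randomising the depth is the single-term multilevel estimator of Rhee and Glynn [11]. Poiani et al. [12] optimise trajectory lengths for discounted policy evaluation.
- Changing an action only when the change is certified appears in Weisz et al. [13].
- The benefit of pooling trajectories that meet is quantified for finite chains by Cheikhi and Russo [14] and by Mou and Qian [15].
- Dann et al. [16] and Chen et al. [17] share samples among several policies according to the overlap of their visits.
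- The quantity $\Gamma_j$ is a cell-level form of pushforward coverability [18].

Our contribution is the optimal joint dependence on accuracy, depth and overlap. The main new step is Lemma 5.4. It shows that a constant number of shared transitions reduces the effective number of starting points from $N$ to $O(\Gamma)$. This holds without estimating the transition kernel, and without any mixing or smoothness condition on it.

## 4 Algorithms to reduce simulation cost

There are three ways to save calls. The first is to refine the grid only where the best action is still in doubt.

The second is to simulate late rewards less often than early ones, since they have smaller second moments. Algorithm 1 does this.

> **Algorithm 1: RANDOMDEPTH**$(z,\eta)$
>
> 1. Let $I=\lceil p^{-1}\log_2(1/\eta)\rceil$, $T_{-1}=0$, and $T_i=2^i\lceil H\rceil$ for $i\ge0$.
> 2. Draw $i\in\{0,\dots,I\}$ with probability $q_i\propto2^{-i(1+p)/2}$.
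> 3. Run a rollout of depth $T_i$ from the state-action pair $z$.
> 4. Return $Y=q_i^{-1}\sum_{t=T_{i-1}}^{T_i-1}\gamma^tr_t$.

The third is to share continuations. Represent the rollouts from a starting node $x$ by a probability vector $\omega_x$ over the nodes they currently occupy. A call at node $z$ can serve all starting nodes at once. It is therefore enough to sample $z$ in proportion to $\max_x\omega_x(z)$, whereas separate rollouts sample it in proportion to $\sum_x\omega_x(z)$. The work is then governed by
$$U=\sum_z\max_x\omega_x(z).$$
Initially $U$ is the number of starting nodes. We make a few shared transitions to reduce $U$, and only then pay for depth.

## 5 Complexity of simulation-based policy improvement

We state the assumptions, analyse the estimators, and then combine them into an improvement step. The lower bounds come last. Constants in $O(\cdot)$, $\Omega(\cdot)$, $\lesssim$ and $\asymp$ may depend on $d,\alpha,\beta,L,M,p,|\mathcal A|$ and on the number $K$ of shared transitions. They never depend on $\epsilon,\delta,\gamma,H$ or $\Gamma$. Throughout, $\epsilon,\delta\in(0,1/2]$.

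### 5.1 Sufficient conditions

**Assumption 1 (Boundedness).** Rewards lie in $[0,1]$, and $Q\le1$.

For bounded nonnegative rewards and bounded values, this is a choice of units. It replaces the normalising constant $Z$ of [1].

**Assumption 2 (Hölder continuity).** For some $L>0$ and $\alpha\in(0,1]$, we have $|Q(s,a)-Q(s',a)|\le\frac L2\|s-s'\|_\infty^\alpha$ for all $s,s',a$.

Although $\pi$ and $V$ may be discontinuous, at level $j$ this gives
$$|Q([s])-V(s)|\le L\eta_j.\tag{3}$$

**Assumption 3 (Measure).** For some $M>0$ and $\beta\in(0,1/\alpha]$, the set $\{s:\Delta(s)<\tau\}$ has Lebesgue measure at most $M\tau^\beta$ for all $\tau>0$.

The restriction $\alpha\beta\le1$ excludes only problems in which one action is best everywhere. Indeed, suppose that two different actions are strictly best on two small balls. Every segment joining the balls contains a tie, and hence, for small $\tau$, an interval of length of order $\tau^{1/\alpha}$ on which $\Delta<\tau$. Integrating over parallel segments forces $\beta\le1/\alpha$.

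**Assumption 4 (Truncation).** For some $H\ge1$ and $p>0$, we have $Q(s,a)-Q^T(s,a)\le(H/T)^p$ for all $s,a$ and $T\ge1$.

In the *discounted case* we take $H=1/(1-\gamma)$ and $p=2$. The assumption then holds automatically, since $Q-Q^T\le\gamma^T\le e^{-T/H}\le(H/T)^2$. In the *undiscounted case* $\gamma=1$, any $H$ and $p$ are allowed, and the assumption quantifies the sufficient depth presupposed in [1]. Our algorithms know the parameters in Assumptions 2–4.

**Definition 5.1.** The *regret* of a policy $\pi'$ is $\sup_s[\max_aQ(s,a)-Q(s,\pi'(s))]$. Following [1], $\pi'$ is *$\epsilon$-improved* if $V^{\pi'}(s)\ge\max_aQ(s,a)-\epsilon$ for all $s$.

Small regret alone does not give the second property, because losses can accumulate along a trajectory. Cautious switching prevents this, even when $\gamma=1$.

**Lemma 5.1.** *Let $A(s)=Q(s,\pi'(s))-V(s)$. Suppose there is $\theta>0$ such that $A(s)\ge\theta$ whenever $\pi'(s)\ne\pi(s)$. Then $V^{\pi'}(s)\ge Q(s,\pi'(s))\ge V(s)$ for all $s$.*

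*Proof.* Note that $A\ge0$. Along a trajectory of $\pi'$ from $s$, the Bellman equation telescopes to
$$\mathbf E\sum_{t<T}\gamma^tr_t+\gamma^T\mathbf EV(s_T)=V(s)+\mathbf E\sum_{t<T}\gamma^tA(s_t)\ge Q(s,\pi'(s)).\tag{4}$$
For $\gamma<1$, let $T\to\infty$.

For $\gamma=1$ we may assume $V^{\pi'}(s)<\infty$. The equality in (4) then gives $\sum_t\mathbf P(\pi'(s_t)\ne\pi(s_t))\le(V^{\pi'}(s)+1)/\theta<\infty$. From any state, the expected value of $V$ after $T$ steps of $\pi$ is at most $(H/T)^p$. Splitting according to whether the two policies agree at all times in $[T,2T)$, we get
$$\mathbf EV(s_{2T})\le(H/T)^p+\sum_{t\ge T}\mathbf P(\pi'(s_t)\ne\pi(s_t))\longrightarrow0.$$
Now pass to the limit in (4) along even times. ∎

### 5.2 Error bounds for single rollouts

Returns need not be bounded under our assumptions, so we work with second moments. For $\eta\in(0,1]$ and $I$ as in Algorithm 1, put
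$$\sigma(\eta)=\sum_{i=0}^I2^{i(1-p)/2},\qquad c_0=12\cdot2^p.$$
Summing the geometric series shows that $H\sigma(\eta)^2\lesssim D$ whenever $\eta\gtrsim\epsilon$.

**Lemma 5.2.** *The output of* RANDOMDEPTH$(z,\eta)$ *satisfies $|\mathbf EY-Q(z)|\le\eta$ and $\mathbf EY^2\le c_0\sigma(\eta)$. The expected number of calls is at most $2H\sigma(\eta)$.*

*Proof.* We have $\mathbf EY=Q^{T_I}(z)$, so the bias is at most $2^{-Ip}\le\eta$.

Let $R_T=\sum_{t\ge T}\gamma^tr_t$. Then
$$R_T^2=\sum_{t\ge T}\gamma^tr_t\,(\gamma^tr_t+2R_{t+1}).$$
Given the history up to $(r_t,s_{t+1})$, the mean of $R_{t+1}$ is $\gamma^{t+1}V(s_{t+1})\le1$. Hence $\mathbf ER_T^2\le3\mathbf ER_T$. In particular, $\mathbf ER_{T_{i-1}}^2\le3\cdot2^{-(i-1)p}$ for all $i\ge0$.

The normalising constant of $(q_i)$ lies in $[1,4]$. Since rewards are nonnegative,
$$\mathbf EY^2\le\sum_{i=0}^I q_i^{-1}\,\mathbf ER_{T_{i-1}}^2\le\sum_{i=0}^I4\cdot2^{i(1+p)/2}\cdot3\cdot2^{-(i-1)p}=c_0\sigma(\eta).$$
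Finally, $\sum_iq_iT_i\le\lceil H\rceil\sigma(\eta)\le2H\sigma(\eta)$. ∎

### 5.3 Shared sampling: the MERGE algorithm

Algorithm 2 estimates $Q$ on a set $X$ of nodes of level $j$. In this subsection $\eta=\eta_j$, $n=n_j$ and $\sigma=\sigma(\eta_j)$. The unit mass at node $z$ is written $e_z$.

> **Algorithm 2: MERGE**$(X,j,K)$
>
> 1. For each $x\in X$, set $\omega_x^0=e_x$ and $\hat r_x^0=0$. At every stage, write $u_t(z)=\max_{x\in X}\omega_x^t(z)$ and $U_t=\sum_zu_t(z)$.
> 2. If $K\ge1$, set $B=|X|\eta^{-2}+n^{1+1/K}\ln n$, and do the following for $t=0,\dots,K-1$.
>    - At each node $z$ with $u_t(z)>0$, make $k_z=\lceil Bu_t(z)/U_t\rceil$ calls, obtaining $(r_{zi},s_{zi})$ for $i=1,\dots,k_z$.
>    - For each $x\in X$, put $w^x_{zi}=\omega_x^t(z)/k_z$ and
>    $$\hat r_x^{t+1}=\hat r_x^t+\gamma^t\sum_{z,i}w^x_{zi}r_{zi},\qquad\omega_x^{t+1}=\sum_{z,i}w^x_{zi}\,e_{[s_{zi}]}.$$
> 3. At each node $z$ with $u_K(z)>0$, put $b_z=\sigma u_K(z)/\eta^2$. Run RANDOMDEPTH$(z,\eta)$ an independent Poisson$(b_z)$ number of times. Let $W(z)$ be the sum of the outputs divided by $b_z$.
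> 4. Return $\tilde Q(x)=\hat r_x^K+\gamma^K\sum_z\omega_x^K(z)W(z)$ for each $x\in X$.

The Poisson counts matter because $b_z$ can be far below one at most nodes. Rounding up would then cost a deep rollout in every occupied cell. An individual $W(z)$ may be a very poor estimate, but we only use weighted averages of them.

Each $\omega_x^t$ is a probability vector, so $1\le U_t\le|X|$. In round $t$ the weights therefore satisfy
$$\sum_{z,i}w^x_{zi}=1,\qquad w^x_{zi}\le U_t/B\le\eta^2.\tag{5}$$

**Lemma 5.3 (Accuracy).** *Let $c_1=K(1+L)+1+\sqrt{c_0}$. For every $x\in X$, we have $\mathbf E(\tilde Q(x)-Q(x))^2\le c_1^2\eta^2$.*

*Proof.* Put $\Psi_t=\hat r_x^t+\gamma^t\sum_z\omega_x^t(z)Q(z)$, so that $\Psi_0=Q(x)$. Then
$$\Psi_{t+1}-\Psi_t=\gamma^t\sum_{z,i}w^x_{zi}\big(r_{zi}+\gamma V(s_{zi})-Q(z)\big)+\gamma^{t+1}\sum_{z,i}w^x_{zi}\big(Q([s_{zi}])-V(s_{zi})\big).$$
Condition on the earlier rounds, which fixes the weights. The brackets in the first sum are independent and centred. Each has variance at most one, because $r+\gamma V(s')\in[0,2]$. By (5), the first sum has second moment at most $\eta^2$. By (3), the second sum is at most $L\eta$ in absolute value. Thus $\Psi_K-\Psi_0$ has $L^2$ norm at most $K(1+L)\eta$.

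Now condition on all $K$ rounds. The $W(z)$ are independent scaled compound Poisson variables. By Lemma 5.2, the mean of $W(z)$ is within $\eta$ of $Q(z)$, and its variance is $\mathbf EY^2/b_z\le c_0\eta^2/u_K(z)$. So $\tilde Q(x)-\Psi_K$ has conditional mean at most $\eta$ in absolute value. Its conditional variance is at most
$$c_0\eta^2\sum_{z:\,u_K(z)>0}\frac{\omega_x^K(z)^2}{u_K(z)}\le c_0\eta^2.$$
The triangle inequality in $L^2$ completes the proof. ∎

Accuracy thus holds for arbitrary transitions. Their overlap affects only the cost.

**Lemma 5.4 (Contraction).** *For $K\ge1$, we have $\mathbf EU_K\le2K|\mathcal A|\Gamma_j+1$.*

*Proof.* For a node $y$ with cell $C$, let $\bar P(y)=\sup_{s,a}P(C\mid s,a)$. Then $\sum_y\bar P(y)=|\mathcal A|\Gamma_j$.

Let $\mathbf E_t$ denote expectation given the rounds before $t$, and put $w=U_t/B$. By (5),
$$\omega_x^{t+1}(y)=\sum_{z,i}w^x_{zi}\,\mathbf 1\{[s_{zi}]=y\}$$
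is a sum of conditionally independent variables in $[0,w]$, with total mean at most $\bar P(y)$. Since $e^\xi\le1+2\xi$ on $[0,1]$,
$$\mathbf E_t\exp\big(\omega_x^{t+1}(y)/w\big)\le\exp\big(2\bar P(y)/w\big).$$
Jensen's inequality now gives
$$\mathbf E_t\,u_{t+1}(y)\le w\ln\sum_{x\in X}\mathbf E_t\exp\big(\omega_x^{t+1}(y)/w\big)\le2\bar P(y)+w\ln n.$$
Summing over the $n$ nodes and using the definition of $B$,
$$\mathbf E_tU_{t+1}\le2|\mathcal A|\Gamma_j+\frac{n\ln n}{B}U_t\le2|\mathcal A|\Gamma_j+n^{-1/K}U_t.$$
Iterate this $K$ times and use $U_0=|X|\le n$. ∎

Step 2 makes at most $K(B+n)$ calls. By Lemma 5.2, step 3 makes at most $2H\sigma^2\eta^{-2}\,\mathbf EU_K$ calls in expectation. Since also $U_K\le|X|$, the expected cost of MERGE for $K\ge1$ is
$$O\!\left(\frac{|X|+\min\{|X|,\Gamma_j\}H\sigma^2}{\eta^2}+n^{1+1/K}\ln n\right).\tag{6}$$
For $K=0$ it is at most $2|X|H\sigma^2\eta^{-2}$.

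### 5.4 The REFINE algorithm

Let $\theta_j=(2c_1+L)\eta_j$, and let $J$ be the first level with $5\theta_J\le\epsilon$. Let $\ell$ be the least odd integer with $\ell\ge8\ln(2n_J/\delta)$. Then $\eta_J\asymp\epsilon$, $\Gamma_J\lesssim\Gamma$ and $\ell\lesssim\ln(1/(\epsilon\delta))$.

> **Algorithm 3: REFINE**$(\pi,\epsilon,\delta,K)$
>
> Initially the single cell of $\mathcal G_0$ is active. For $j=0,\dots,J$, while active cells remain:
>
> 1. Let $X_j$ consist of all nodes of the active cells. Run MERGE$(X_j,j,K)$ independently $\ell$ times, and let $\hat Q(C,a)$ be the median estimate for cell $C$ and action $a$.
> 2. In each active cell $C$, compute the best action $\hat a$ and the gap $\hat\Delta$ of $\hat Q(C,\cdot)$.
> 3. If $\hat\Delta>3\theta_j$ or $j=J$, close $C$. For $s\in C$, set $\pi'(s)=\hat a$ if $\hat Q(C,\hat a)-\hat Q(C,\pi(s))>3\theta_j$, and set $\pi'(s)=\pi(s)$ otherwise.
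> 4. If the unclosed cells have total measure above $M(6\theta_j)^\beta$, abort and return $\pi$. Otherwise their children become the active cells.
>
> Return $\pi'$.

**Estimates.** Condition on the levels before $j$. By Lemma 5.3, one run of MERGE errs at a given node by more than $2c_1\eta_j$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-\ell/8}$. There are at most $2n_J$ nodes over all levels. Together with Assumption 2, this shows that with probability at least $1-\delta$,
$$|\hat Q(C,a)-Q(s,a)|\le\theta_j\tag{7}$$
for every level $j$, every active cell $C$, and all $s\in C$ and $a\in\mathcal A$.

**Correctness.** Suppose (7) holds. On an unclosed cell, $\Delta(s)\le\hat\Delta+2\theta_j\le5\theta_j$. By Assumption 3, the algorithm does not abort.

On a cell closed with $\hat\Delta>3\theta_j$, the action $\hat a$ is best throughout and $\pi'=\hat a$, so there is no regret. On a cell closed at level $J$, the regret is at most $2\theta_J$ where $\hat a$ is chosen, and at most $5\theta_J\le\epsilon$ where $\pi(s)$ is kept.

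Whenever $\pi'(s)\ne\pi(s)$, (7) gives $Q(s,\pi'(s))-V(s)>\theta_J$. Lemma 5.1 therefore yields
$$V^{\pi'}(s)\ge\max\{V(s),\ \max_aQ(s,a)-\epsilon\}\qquad\text{for all }s.$$

**Cost.** Step 4 ensures, whether or not (7) holds, that
$$|X_{j+1}|\le|\mathcal A|\,2^{(j+1)d}M(6\theta_j)^\beta\lesssim\eta_j^{-(d/\alpha-\beta)}\lesssim N.$$
Also $|X_0|=|\mathcal A|\lesssim N$. For $j\le J$ we have $\Gamma_j\lesssim\Gamma$ and $H\sigma(\eta_j)^2\lesssim D$. The factors $\eta_j^{-2}$ and $n_j^{1+1/K}$ in (6) grow geometrically, so their sums are of the order of their last terms. Multiplying by $\ell$ proves our main upper bound.

**Proposition 5.1.** *Under Assumptions 1–4, with probability at least $1-\delta$,* REFINE *returns a policy that has regret at most $\epsilon$, is $\epsilon$-improved, and satisfies $V^{\pi'}\ge V^\pi$ everywhere. For $K=0$, its expected number of calls is $O\big(ND\epsilon^{-2}\ln\frac1{\epsilon\delta}\big)$. For $K\ge1$, it is*
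$$O\!\left(\left[\frac{N+\min\{N,\Gamma\}D}{\epsilon^2}+\epsilon^{-(1+1/K)d/\alpha}\ln\frac1\epsilon\right]\ln\frac1{\epsilon\delta}\right).$$
*In particular, if $\beta<2$, any fixed integer $K>d/(\alpha(2-\beta))$ gives the bound (1).*

**Remark 5.1.** Noise may need several steps to spread over the state space. In that case, replace each call in step 2 of MERGE by a rollout of depth $h$, use its return as $r$, and replace $\gamma$ by $\gamma^h$ in steps 2 and 4. The variable $r+\gamma^hV(s')$ is a conditional expectation of $R_0$, so its variance is at most 3. After multiplying $c_1$ by $\sqrt3$, the proofs are unchanged. The numerator in (1) becomes $hN+\min\{N,\Gamma^{(h)}\}D$, where $\Gamma^{(h)}$ is (2) for the $h$-step transition law.

### 5.5 Lower bounds

We construct MDPs in which all policies have the same action-value function. Assumptions 1–4 then hold for every policy at once, as [1] requires of its assumptions.

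**Geometry.** Let $c=\min\{L,1\}/8$, and define $\rho$ by $c\rho^\alpha=3\epsilon$. Take $\epsilon$ small enough that $\epsilon\le c/4$ and $4\rho^{\alpha\beta}\le1/2$. Write $s^{(1)}$ for the first coordinate of $s$. The slab $\{s^{(1)}\le4\rho^{\alpha\beta}\}$ contains
$$m_0=\lfloor\rho^{\alpha\beta-1}\rfloor\,\lfloor1/(4\rho)\rfloor^{d-1}\asymp\rho^{\alpha\beta-d}\asymp N$$
cubes of side $4\rho$ with disjoint interiors. Choose $m\le m_0$ of them, call them *blocks*, and let $y_1,\dots,y_m$ be their centres.

Let $o=(1,\dots,1)$, and let $\mathcal T$ consist of $o$, the centres and the block boundaries. For a parameter $v\in(0,c/2]$, define
$$g(s)=c\operatorname{dist}_\infty(s,\mathcal T)^\alpha,\qquad F(s)=v\min\{1,\,2(1-s^{(1)})\}.$$
In block $i$, put $\xi=\|s-y_i\|_\infty/\rho\in[0,2]$ and
$$\phi_1(s)=\min\{1,(2-\xi)^\alpha\},\qquad\phi_2(s)=\max\{0,1-\xi^\alpha\}.$$
Both functions vanish on the block boundaries, and we set them to zero outside the blocks. Within a block, $F=v$ and
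$$g=3\epsilon\min\{\xi,2-\xi\}^\alpha=3\epsilon(\phi_1-\phi_2).\tag{8}$$

**Dynamics.** Fix $\lambda\in(0,1]$ with $\lambda\ge1-\gamma$, and numbers $v_i\in\{v,v+6\epsilon\}$. A step of *machine $i$* pays $1/2$ with probability $2\lambda v_i\le1/2$, and pays zero otherwise. Independently, it moves to $y_i$ with probability $(1-\lambda)/\gamma$, and to $o$ otherwise.

At state $s$, action $a\in\{1,2\}$ runs one step of the machine of the surrounding block with probability $\phi_a(s)$. With the remaining probability it pays $F(s)$ and moves to $o$. In both cases, action 2 pays an extra $g(s)$. Any further action imitates action 1 or action 2 according to a fair coin.

In the MDP $\mathcal M_0$, all $v_i$ equal $v$. The MDP $\mathcal M_i$ differs from it only in having $v_i=v+6\epsilon$.

**The assumptions hold.** Every successor lies in $\{o,y_1,\dots,y_m\}$, so $\Gamma\le m+1$. If $\lambda=1$, then $\Gamma=1$.

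At these successors all actions behave identically. Hence $Q$ does not depend on the policy, and $V^{\pi'}(s)=Q(s,\pi'(s))$ for every $\pi'$. In particular, having regret at most $\epsilon$ and being $\epsilon$-improved are equivalent here.

We have $V(o)=0$ and $V(y_i)=\sum_t(1-\lambda)^t\lambda v_i=v_i$. Thus in $\mathcal M_i$, for $a\in\{1,2\}$,
$$Q(s,a)=F(s)+g(s)\mathbf 1\{a=2\}+6\epsilon\,\phi_a(s)\mathbf 1\{s\in\text{block }i\}.$$
In $\mathcal M_0$ the last term is absent. Rewards and values lie in $[0,1]$. The three terms have Hölder constants at most $c$, $c$ and $2c$, whose sum is at most $L/2$. This gives Assumptions 1 and 2.

By (8), $Q(s,2)-Q(s,1)$ equals $-g(s)$ in block $i$ of $\mathcal M_i$, and equals $g(s)$ in all other cases. Further actions have the average of the two values, so $\Delta\ge g/2$.

Consider the $\varrho$-neighbourhood of $\mathcal T$ in $\mathcal S$. For $\varrho\le\rho$, its measure is
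$$O(m\rho^{d-1}\varrho+\varrho^d)=O(\rho^{\alpha\beta-1}\varrho)=O(\varrho^{\alpha\beta}),$$
because $\alpha\beta\le1$. For $\rho<\varrho\le1$, its measure is at most $4\rho^{\alpha\beta}+\varrho+\varrho^d\le6\varrho^{\alpha\beta}$, and for $\varrho>1$ this last bound is trivial. Taking $\varrho=(2\tau/c)^{1/\alpha}$ gives Assumption 3 for all $M$ above a constant $M_0(d,\alpha,\beta,L)$.

Finally, for $T\ge1$,
$$Q-Q^T=\gamma^T\mathbf EV(s_T)\le(v+6\epsilon)(1-\lambda)^T.$$
Since $e^{-x}\le(p/x)^p$ for $x>0$, each of the following choices satisfies Assumption 4.

| Case | $v$ | $\lambda$ | Order of $v/\lambda$ |
|---|---|---|---|
| (a) Any $\gamma$ | $c/2$ | $1$ | $1$ |
| (b) Discounted | $c/2$ | $1-\gamma$ | $H$ |
| (c) $\gamma=1$, $p\ge1$ | $c/2$ | $\min\{1,p/H\}$ | $H$ |
| (d) $\gamma=1$, $p<1$ | $\epsilon$ | $(7\epsilon)^{1/p}/H$ | $H\epsilon^{1-1/p}$ |

**Information.** Fix a state at distance $\rho$ from $y_i$. There, regret at most $\epsilon$ forces action 2 in $\mathcal M_0$ and action 1 in $\mathcal M_i$.

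These two MDPs differ only on calls in the interior of block $i$. By data processing, the relative entropy of one such call is at most
$$\mathrm{kl}\big(2\lambda v,\,2\lambda(v+6\epsilon)\big)\le144\lambda\epsilon^2/v,$$
where we used the bound $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$ for Bernoulli laws.

Suppose an algorithm succeeds on both MDPs with probability at least $1-\delta$, where $\delta\le1/4$. The chain rule and data processing, applied as in [19, Lemma 1], give
$$\frac{144\lambda\epsilon^2}{v}\,\mathbf E_{\mathcal M_0}[\text{calls inside block }i]\ge\mathrm{kl}(1-\delta,\delta)\ge\frac14\ln\frac1\delta.$$
Summing over the blocks,
$$\mathbf E_{\mathcal M_0}[\text{calls}]\ge\frac{mv}{576\,\lambda\epsilon^2}\ln\frac1\delta.\tag{9}$$
Given $\bar\Gamma\ge2$, we apply (9) twice. Case (a) is used with $m=m_0$, and the relevant one of (b)–(d) with $m=\min\{m_0,\lfloor\bar\Gamma\rfloor-1\}$. Both families have $\Gamma\le\bar\Gamma$, and the larger of the two bounds is at least half their sum.

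**Reward-only algorithms.** Take $m=m_0$ in (b)–(d). If $m_0=1$, then $\Gamma\le2$ already. Otherwise discard $\mathcal M_1$, and in the remaining MDPs let every machine with $v_i=v$ move to $y_1$ in place of $y_i$. Each modified MDP has at most three successors, so $\Gamma\le3$.

This modification changes neither $Q$ nor the law of the reward sequence of any rollout. A reward-only algorithm therefore behaves exactly as on the original family, and (9) applies with $m_0-1\gtrsim N$ blocks. We have proved the following.

**Proposition 5.2.** *Let $M\ge M_0$, $\delta\le1/4$ and $\bar\Gamma\in[2,\infty]$, and let $\epsilon$ be below a positive constant. Put $D_-=D$ for $p\ne1$, and $D_-=H$ for $p=1$. In either the discounted or the undiscounted case, consider the MDPs that satisfy Assumptions 1–4 for every policy and have $\Gamma\le\bar\Gamma$.*

*Suppose that on each of them an algorithm returns, with probability at least $1-\delta$, a policy that has regret at most $\epsilon$ or is $\epsilon$-improved. Then its worst-case expected number of calls is*
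$$\Omega\!\left(\frac{N+\min\{N,\bar\Gamma\}D_-}{\epsilon^2}\ln\frac1\delta\right).$$
*If the algorithm is reward-only and $\bar\Gamma\ge3$, this number is $\Omega\big(ND_-\epsilon^{-2}\ln\frac1\delta\big)$.*

**Remark 5.2.** In case (a), a whole rollout reveals no more than one call. So $\Omega(N\epsilon^{-2})=\Omega(\epsilon^{-d/\alpha-(2-\beta)})$ rollouts are necessary, and the bound stated in [1, Proposition 5.3] cannot hold for $\beta<2$. Its derivation sums $2^{(2-\beta)i}$ over the gap scales $2^{-i}\gtrsim\epsilon$. That sum has order $\epsilon^{-(2-\beta)}$, and this factor is missing from the final statement.

## 6 Discussion

For $p\ne1$, $\delta\le\epsilon$, small $\epsilon$ and $M\ge M_0$, Propositions 5.1 and 5.2 show that the minimax cost of one improvement step is
$$\Theta\!\left(\frac{N+\min\{N,\bar\Gamma\}D}{\epsilon^2}\ln\frac1\delta\right)$$
whenever $\beta<2$ or $\bar\Gamma\ge N$. The second case includes the unrestricted transitions of [1]. In the first case, for any fixed $\bar\Gamma\ge3$, merging saves a factor of order $\min\{N,D\}$ over every reward-only method, however that method allocates and truncates its rollouts.

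Three gaps remain. At $p=1$ the bounds differ by a factor $\ln^2(1/\epsilon)$. For $\delta>\epsilon$ they differ by a further factor of at most order $\ln(1/\epsilon)$. For $\beta\ge2$, which requires $\alpha\le1/2$, we do not know whether the extra grid term in Proposition 5.1 can be avoided when $\Gamma$ is small. We have also not optimised the dependence on the number of actions.

Our results concern a single improvement step, and the new policy refers to the old one wherever a change could not be certified. It would be useful to know whether the shared transitions can be reused over successive policies while keeping their representation compact.

## References

1. C. Dimitrakakis and M. G. Lagoudakis. Algorithms and bounds for rollout sampling approximate policy iteration. arXiv:0805.2015, 2008.
2. M. G. Lagoudakis and R. Parr. Reinforcement learning as classification: leveraging modern classifiers. ICML, 2003.
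3. A. Fern, S. Yoon and R. Givan. Approximate policy iteration with a policy language bias: solving relational Markov decision processes. JAIR, 2006.
4. S. Minsker. Plug-in approach to active learning. JMLR, 2012.
5. A. Locatelli, A. Carpentier and S. Kpotufe. Adaptivity to noise parameters in nonparametric active learning. COLT, 2017.
6. A. Lazaric, M. Ghavamzadeh and R. Munos. Analysis of classification-based policy iteration algorithms. JMLR, 2016.
7. V. Gabillon, A. Lazaric, M. Ghavamzadeh and B. Scherrer. Classification-based policy iteration with a critic. ICML, 2011.
8. M. G. Azar, R. Munos and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. Machine Learning, 2013.
9. M. Zurek and Y. Chen. Bellman residual bracketing: resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566, 2026.
10. The cost of solving a discounted Bellman equation at one state. arXiv:2612.24076, 2026.
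11. C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. Operations Research, 2015.
12. R. Poiani, A. M. Metelli and M. Restelli. Truncating trajectories in Monte Carlo reinforcement learning. ICML, 2023.
13. G. Weisz, A. György, T. Kozuno and C. Szepesvári. Confident approximate policy iteration for efficient local planning in $q^\pi$-realizable MDPs. NeurIPS, 2022.
14. D. Cheikhi and D. Russo. On the statistical benefits of temporal difference learning. ICML, 2023.
15. W. Mou and J. Qian. Temporal difference learning adapts to incomplete coverage: an oracle inequality over subgraphs. arXiv:2411.09731.
16. C. Dann, M. Ghavamzadeh and T. V. Marinov. Multiple-policy high-confidence policy evaluation. AISTATS, 2023.
17. Y. Chen, A. Pacchiano and I. Ch. Paschalidis. Multiple-policy evaluation via density estimation. ICML, 2025.
18. P. Amortila, D. J. Foster and A. Krishnamurthy. Scalable online exploration via coverability. arXiv:2403.06571, 2024.
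19. E. Kaufmann, O. Cappé and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. JMLR, 2016.
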